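# A short proof of the hierarchy of LP bounds for the two-dimensional two-staged knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kang, Kim, Joung and Lee compared the linear programming (LP) relaxations of three models for the two-dimensional two-staged knapsack problem: the modified level packing model (ML), the strip packing model (PM) and the staged pattern model (SM). With $z^*$ denoting the optimal profit, they proved that
$$z^*\le z_{\rm LP}^{\rm SM}\le z_{\rm LP}^{\rm PM}\le z_{\rm LP}^{\rm ML}\le 2z_{\rm LP}^{\rm PM}\le 4z_{\rm LP}^{\rm SM}.$$
We give a short, self-contained proof of this chain under the same assumptions. Each comparison between two models is a direct conversion of feasible solutions that ignores the profits, and no auxiliary model is needed.

**Keywords** Two-dimensional two-staged knapsack problem · Level packing model · Pattern-based models · LP-relaxation · Convex decomposition

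## 1 Introduction

In the two-dimensional two-staged knapsack problem (2DK), rectangular items are cut from one plate of height $H$ and width $W$. There are $m$ item types. Type $i$ has height $h_i\le H$, width $w_i\le W$ and profit $p_i$, and at most $d_i$ copies of it may be produced. Horizontal cuts first divide the plate into *strips*, also called *levels*. Vertical cuts then divide each strip into items, with trimming allowed and rotation forbidden. The aim is a cutting of maximum total profit.

Pattern formulations of two-staged cutting go back to Gilmore and Gomory [3]. For the 2DK, Lodi and Monaci [8] introduced the level packing model and compared its LP bound computationally with that of the strip packing model, which uses width patterns. For the related cutting stock problem, Mrad et al. [9] combined width and height patterns, and Kwon et al. [6] compared the LP bounds of several models. Kang et al. [4] added valid inequalities to the level packing model, adapted the model of [9] to the 2DK, and proved the chain displayed in the abstract [4, Theorem 8].

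Their proof, the only one we know of, passes through two auxiliary models, called PE and PR. For each factor of 2, it decomposes a solution into extreme points of a knapsack relaxation. It then classifies these points according to whether the integral or the fractional part is more profitable, and regroups the retained parts into patterns.

We prove the same theorem without these constructions. The simplifications are as follows.

- For $z_{\rm LP}^{\rm ML}\le 2z_{\rm LP}^{\rm PM}$, we keep both parts of an extreme point, each with half its weight. Exactly half of the content of each level is then a combination of width patterns, all of which are charged to the height of that level. No classification or regrouping is needed.
- For $z_{\rm LP}^{\rm PM}\le 2z_{\rm LP}^{\rm SM}$, we write down a solution of SM by one formula, using only height patterns that contain a single type. This replaces the model PR and Propositions 6 and 7 of [4].
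- For $z_{\rm LP}^{\rm PM}\le z_{\rm LP}^{\rm ML}$, one expectation replaces the model PE and the counting of its patterns.

The ingredients have clear precedents. Proposition 1 follows [4], and Proposition 2 condenses the uniform splitting over identical items in [4, Propositions 2 and 3]. That an extreme point of a knapsack relaxation has at most one fractional component goes back to Dantzig [2] and is also used in [4]. Proposition 3 is the convex-combination form of the classical factor 2 for the knapsack relaxation [5], and viewing an integrality gap in this way is an idea we take from Carr and Vempala [1] and Lavi and Swamy [7]. The rounding estimate in Proposition 5 is the familiar one for the unbounded knapsack problem [5]. We prove each of these facts where it is used.

Section 2 states the models, Sect. 3 contains the proof, and Sect. 4 concludes.

## 2 Integer programming models for the 2DK

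Let $M=\{1,\dots,m\}$. As in [4], the dimensions are positive integers, the demands $d_i$ are nonnegative integers, and $h_1\ge\dots\ge h_m$. The profits may be any real numbers. Nothing else is assumed about the demands, so both the constrained and the unconstrained 2DK are covered. We write $h,w,d,p$ for the data vectors and $e_i$ for the $i$th unit vector. Inequalities between vectors are componentwise.

We state each model in its relaxed form and denote its optimal value by $z_{\rm LP}^{\rm model}$. Requiring all variables to be integers gives the original model.

### 2.1 Level packing model

Treat the copies of each type as distinct items. Let $n=\sum_i d_i$ and divide $N=\{1,\dots,n\}$ into consecutive blocks $N_1,\dots,N_m$ with $|N_i|=d_i$. An item $j\in N_i$ has $(\bar h_j,\bar w_j,\bar p_j)=(h_i,w_i,p_i)$, so $\bar h_1\ge\dots\ge\bar h_n$.

Level $k$ is the potential strip whose item of smallest index is $k$. For $1\le k\le j\le n$, the variable $x_{jk}$ assigns item $j$ to level $k$. In particular, $x_{kk}$ indicates that level $k$ is used. The modified level packing model is

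$$
\begin{aligned}
\text{ML:}\quad \text{maximize}\quad & \sum_{k\in N}\sum_{j\ge k}\bar p_jx_{jk}\\
\text{subject to}\quad & \sum_{k\le j}x_{jk}\le 1, && j\in N, &&(1)\\
& \sum_{k\in N}\bar h_kx_{kk}\le H, && &&(2)\\
& \sum_{j\ge k}\bar w_jx_{jk}\le Wx_{kk}, && k\in N, &&(3)\\
& 0\le x_{jk}\le x_{kk}, && 1\le k\le j\le n. &&(4)
\end{aligned}
$$

The inequalities $x_{jk}\le x_{kk}$ are those that Kang et al. added to the model of [8]. The bounds $x_{jk}\le1$ follow from (1).

### 2.2 Pattern-based models

The sets of *width patterns* and *height patterns* are
$$
P_w=\{a\in\mathbb Z_+^m\setminus\{0\}: w\cdot a\le W,\ a\le d\},\qquad
P_h=\{b\in\mathbb Z_+^m\setminus\{0\}: h\cdot b\le H\}.
$$
Sums over $a$ and $b$ run over $P_w$ and $P_h$, respectively. A strip with content $a$ needs height $h_{\theta(a)}$, where $\theta(a)=\min\{i:a_i>0\}$ is its *defining type*.

The variable $\lambda_a$ counts the strips with content $a$. The vector $u(\lambda)=\sum_a\lambda_ae_{\theta(a)}$ then counts strips by defining type. The strip packing model is

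$$
\begin{aligned}
\text{PM:}\quad \text{maximize}\quad & p\cdot\sum_a\lambda_aa\\
\text{subject to}\quad & \sum_a\lambda_aa\le d,\quad \lambda\ge0, &&(5)\\
& h\cdot u(\lambda)=\sum_a h_{\theta(a)}\lambda_a\le H. &&(6)
\end{aligned}
$$

The staged pattern model replaces (6) by the choice of a height pattern, described by variables $y_b$:

$$
\begin{aligned}
\text{SM:}\quad \text{maximize}\quad & p\cdot\sum_a\lambda_aa\\
\text{subject to}\quad & (5),\\
& u(\lambda)\le\sum_b y_bb, &&(7)\\
& \sum_b y_b\le1,\quad y\ge0. &&(8)
\end{aligned}
$$

All three relaxations are feasible and bounded, so their optima are attained.

## 3 Comparison of integer programming models

Throughout this section, "feasible" refers to the LP-relaxations. We begin with the three inequalities that involve no loss.

**Proposition 1** $z^*\le z_{\rm LP}^{\rm SM}\le z_{\rm LP}^{\rm PM}$.

*Proof* In an optimal cutting, let $\lambda_a$ be the number of strips with content $a$. Then (5) and (6) hold, so the integer vector $u(\lambda)$ is zero or a height pattern. Take $y=0$ in the first case, and let $y$ put weight 1 on $u(\lambda)$ in the second. This gives a feasible solution of SM with profit $z^*$.

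If $(\lambda,y)$ is any feasible solution of SM, then $h\cdot u(\lambda)\le\sum_b y_b\,(h\cdot b)\le H$ by (7) and (8). Thus $\lambda$ is feasible for PM, with the same profit. □

**Proposition 2** $z_{\rm LP}^{\rm PM}\le z_{\rm LP}^{\rm ML}$.

*Proof* For $a\in P_w$, form a random set $S\subseteq N$ by choosing a uniformly random $a_i$-element subset of each $N_i$. Place $S$ in level $\min S$: let $X^a_{jk}=1$ if $j\in S$ and $k=\min S$, and let $X^a_{jk}=0$ otherwise. The item $\min S$ has type $\theta(a)$. Hence every outcome of $X^a$ satisfies (3) and (4), uses height $h_{\theta(a)}$, and has profit $p\cdot a$.

Given $\lambda$ feasible for PM, set
$$x=\sum_a\lambda_a\,\mathbb E[X^a].$$
Then $x$ satisfies (3) and (4), because these constraints are linear and homogeneous. By linearity it has the same profit and total height as $\lambda$, so (2) holds. Finally, an item $j\in N_i$ lies in $S$ with probability $a_i/d_i$. Therefore $\sum_{k\le j}x_{jk}=\sum_a\lambda_aa_i/d_i\le1$ by (5), which is (1). □

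For the reverse comparison, we show that half of a fractionally filled strip is a combination of width patterns.

**Proposition 3** *Let $c\in\mathbb Z_+^m$ with $c\le d$, and let $t\ge0$. Suppose that $v\in\mathbb R^m$ satisfies $0\le v\le tc$ and $w\cdot v\le tW$. Then there are weights $\mu_a\ge0$, supported on the width patterns $a\le c$, such that*
$$\sum_a\mu_aa=\frac v2\qquad\text{and}\qquad\sum_a\mu_a\le t.$$

*Proof* If $t=0$, then $v=0$ and we take $\mu=0$. Otherwise we scale to $t=1$, so that $v$ lies in the polytope $K=\{v\in\mathbb R^m:0\le v\le c,\ w\cdot v\le W\}$. The conclusion is preserved under convex combinations, so we may assume that $v$ is an extreme point of $K$.

Then $m$ linearly independent constraints are tight at $v$, and at least $m-1$ of them are bounds on distinct components. As $c$ is integral, $v=\lfloor v\rfloor+fe_i$ for some $i\in M$ and $0\le f<1$. Thus
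$$\frac v2=\frac12\lfloor v\rfloor+\frac f2\,e_i,\qquad \frac12+\frac f2\le1.$$
The vector $\lfloor v\rfloor$ is either zero or a width pattern bounded by $c$. If $f>0$, then $c_i\ge1$, and $e_i$ is also such a pattern because $w_i\le W$. Omitting zero terms gives the required combination. □

**Proposition 4** $z_{\rm LP}^{\rm ML}\le2z_{\rm LP}^{\rm PM}$.

*Proof* Let $x$ be feasible for ML. For each level $k$, record by type the items that it may contain and the amounts that it does contain:
$$c^k_i=|\{j\in N_i:j\ge k\}|,\qquad v^k_i=\sum_{j\in N_i,\ j\ge k}x_{jk}.$$
The profit of $x$ is $p\cdot\sum_kv^k$, and $\sum_kv^k\le d$ by (1).

Constraints (4) and (3) give $0\le v^k\le x_{kk}c^k$ and $w\cdot v^k\le x_{kk}W$. Apply Proposition 3 to $v^k$ with $c=c^k$ and $t=x_{kk}$, call the resulting weights $\mu^k$, and set $\lambda=\sum_k\mu^k$. Then
$$\sum_a\lambda_aa=\frac12\sum_kv^k\le d.$$
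So $\lambda$ satisfies (5) and has half the profit of $x$. A pattern $a\le c^k$ uses only types of items $j\ge k$, so $h_{\theta(a)}\le\bar h_k$. Consequently, by (2),
$$\sum_ah_{\theta(a)}\lambda_a\le\sum_k\bar h_k\sum_a\mu^k_a\le\sum_k\bar h_kx_{kk}\le H,$$
which is (6). □

Height patterns are not restricted by the demands, so patterns of a single type suffice for the last comparison.

**Proposition 5** $z_{\rm LP}^{\rm PM}\le2z_{\rm LP}^{\rm SM}$.

*Proof* Let $\lambda$ be feasible for PM, and write $u=u(\lambda)$. Put $q_i=\lfloor H/h_i\rfloor\ge1$. Then $q_ie_i\in P_h$ and $2q_i\ge q_i+1>H/h_i$. Set
$$y_{q_ie_i}=\frac{u_i}{2q_i}\qquad(i\in M),$$
and let $y_b=0$ for all other $b$. By construction and (6),
$$\sum_by_bb=\frac u2=u(\lambda/2),\qquad \sum_by_b\le\sum_{i\in M}\frac{h_iu_i}{H}\le1.$$
Hence $(\lambda/2,y)$ is feasible for SM and has half the profit of $\lambda$. □

**Theorem 6** (Kang et al. [4, Theorem 8]) *For every 2DK instance,*
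$$z^*\le z_{\rm LP}^{\rm SM}\le z_{\rm LP}^{\rm PM}\le z_{\rm LP}^{\rm ML}\le2z_{\rm LP}^{\rm PM}\le4z_{\rm LP}^{\rm SM}.$$

*Proof* Combine Propositions 1, 2, 4 and 5. □

The constants are best possible, as the instance of [4, Example 3] shows. The ML solution displayed there has $x_{21}=x_{11}>0$ and violates the width constraint (3), so we give a corrected calculation.

**Example 1** For a positive integer $L$, take a $2L\times2L$ plate and four types of size $(L+1)\times(L+1)$, each with unit profit and unit demand. Let $\rho=2L/(L+1)$, so that $1\le\rho<2$. The width and height patterns are exactly the four unit vectors.

In SM, (7) and (8) give $\sum_a\lambda_a\le1$, so $z_{\rm LP}^{\rm SM}=z^*=1$. In PM, (6) reads $\sum_a\lambda_a\le\rho$, and $\lambda_a=\rho/4$ is feasible, so $z_{\rm LP}^{\rm PM}=\rho$. In ML, (3) and (2) bound the profit by $\rho\sum_kx_{kk}\le\rho^2$. This value is attained by
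$$x_{11}=x_{33}=\frac\rho2,\qquad x_{21}=x_{43}=\frac{\rho(\rho-1)}2,$$
with all other variables zero. The three bounds are therefore $1$, $\rho$ and $\rho^2$, which tend to $1$, $2$ and $4$ as $L\to\infty$.

## 4 Conclusion

The hierarchy of Kang et al. follows from direct conversions between solutions of the three models. Averaging over identical items turns a solution of PM into a solution of ML with the same production of every type. Splitting each level into width patterns turns a solution of ML into a solution of PM with exactly half the production. Height patterns of a single type do the same from PM to SM. Since no conversion depends on the profits, each one serves all profit vectors at once.
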